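# Single-Copy Learning of Structured Fermionic States Costs an Extra Logarithm Without References

Claude

*Autonomous unpublished manuscript*

Amidi, Asadian and Moosavian learn Gaussian-evolved disjoint-branch states of $n$ modes from $\Theta((n^2+\log(1/\delta))/f)$ preparations, at infidelity $f\le1/n$ and failure probability $\delta\le1/2$. Their learner sends chosen Fock states through the unknown circuit. We prove that these references cannot be removed when copies are measured one at a time. For the same family, with no cap on the particles per branch, the reference-free optimum is $\Theta((n^2\log n+\log(1/\delta))/f)$ for $n\ge6$, $f\le1/6$ and $\delta\le1/2$. The lower bound allows arbitrary adaptive finite-outcome measurements and unlimited computation. Its $n^2\log n$ term already holds for a known input and a number-conserving circuit. The matching learner uses a general, non-Gaussian measurement and exhaustive search.

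## I. Introduction

The cost of learning a structured state is often its number of parameters divided by the requested infidelity. Fermionic Gaussian states follow this rule: they have order $n^2$ parameters, and collective measurements learn them from $O(n^2/f)$ copies [3].

Disjoint-branch states have as few parameters but are far from Gaussian. Heo, Shin and Oh [2] learn them in polynomial time when the evolution conserves particle number and the particles per block are bounded. Amidi, Asadian and Moosavian [1] allow general quadratic evolution and obtain $\widetilde O(n^7/f)$ copies for bounded particle number. They then reach the optimal order $n^2/f$ for $f\le1/n$, with no such bound, by giving the learner access to the circuit itself. Whether that access is needed is left undecided.

Known methods do not decide it. General results for states of bounded gate complexity give $\widetilde O(n^2/f)$ copies with inefficient processing [4], so only logarithmic factors are at stake. The lower bounds in [1] stop at $n^2/f$. Fano arguments can detect a logarithm, but the standard ones restrict the choice of measurements [5]. The sharp adaptive bounds of [6,7] concern mixed states.

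Here we determine the reference-free cost up to constants. It exceeds the parameter count by a factor $\log n$, however small $f$ is. The logarithm has a classical relative: recovering an order-$k$ tensor spike in dimension $n$ requires a squared signal-to-noise ratio of order $n\log k$ [8,9]. A $k$-particle branch is such a spike. Our target is pure, however, so the only noise covering one branch is the interference of the others, which an adaptive learner may try to cancel. Most of the proof shows that it cannot.

Section II fixes the states and the access. Section III states the two theorems. Scope and open questions follow, and the appendices contain the proofs.

## II. Setting and access

### A. Setting

*Target states.* We use the family $\mathcal F_n$ of [1, Theorem 2]. The input $|\Xi\rangle$ is a product of occupied modes, empty modes and blocks on disjoint sets of modes. A block is a superposition of Fock states, its *branches*, whose occupied sets are disjoint. Every branch has at least three particles, and the branches of one block have equal parity. The target is $|\Psi\rangle=U_R|\Xi\rangle$, where $U_R$ is the Gaussian circuit of a rotation $R\in SO(2n)$.

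*Accuracy.* A report $\hat\rho$ succeeds if $\langle\Psi|\hat\rho|\Psi\rangle\ge1-f$. A learner must succeed with probability at least $1-\delta$ on every target. Logarithms are natural.

### B. Access models

*Reference-free runs.* Each run supplies one copy of $|\Psi\rangle$ or of $|\Xi\rangle$. The learner applies any finite-outcome measurement to it, chosen from earlier outcomes and private randomness. Only classical data pass between runs.

*Reference-assisted runs.* The learner may also request $U_R|x\rangle$ for a chosen Fock state $|x\rangle$. For $n\ge6$, $f\le1/n$ and $\delta\le1/2$, the minimax expected number of runs is then [1, Theorem 2]
$$\Theta\big((n^2+\log(1/\delta))/f\big).\tag{1}$$

## III. Results

### A. One block with many light branches

Put $L=\lfloor n/(4k)\rfloor$ and fix disjoint sets $F_0,\dots,F_L$ of $k$ modes each. Take the known input
$$|\Xi\rangle=\sqrt{1-2f}\,|F_0\rangle+\epsilon\sum_{b=1}^L|F_b\rangle,\qquad \epsilon^2=2f/L.\tag{2}$$
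The circuit conserves particle number. It fixes the modes of $F_0$ and acts on the others by a Haar-random element of $U(n-k)$. Write $S_b$ for the image of $|F_b\rangle$, a Slater determinant.

**Theorem 1 (Necessary copies without references).** *There are absolute constants $c,\kappa>0$ with the following property. Let $\log^3n\le k\le n^\kappa$ and $0<f\le1/4$. Any reference-free learner that uses at most*
$$c\,n^2\log k/f$$
*target copies succeeds on this ensemble with probability $o(1)$ as $n\to\infty$, uniformly in $k$, $f$ and the learner.*

### B. The reference-free rate

**Theorem 2 (Optimal single-copy cost).** *For $n\ge6$, $0<f\le1/6$ and $0<\delta\le1/2$, the minimax expected number of reference-free runs for $\mathcal F_n$ is*
$$\Theta\big((n^2\log n+\log(1/\delta))/f\big).\tag{3}$$
*The upper bound repeats one fixed measurement on target copies and returns a member of $\mathcal F_n$. No bound on its running time is asserted.*

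At fixed confidence and $f\le1/n$, equations (1) and (3) show that references save exactly a factor $\Theta(\log n)$.

### C. Route of the lower bound

The *visibility* of a branch measures how much it stands out from the rest of the state under a given measurement. The argument is a loop of three steps, which we close with stopping times.

1. While its average visibility is small, a branch releases $O(f/L)$ nats per copy. Locating it takes order $nk\log k$ nats (Lemma C.1).
2. Until then, the record says very little about a *noisy version* of the branch (Lemma C.2). Adaptively chosen measurements therefore pass moment tests as if they were independent of the branch (Lemma B.1).
3. Whenever half of the branches pass these tests, their total visibility is small (Lemma B.2).

## IV. Scope and interpretation

Theorem 1 covers the Gaussian circuits with occupation readout used in [1]. We do not show that those measurements attain (3), or that (3) is attainable in polynomial time.

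The constants are not optimized and $\kappa$ is extremely small. The result concerns the order of growth and gives no useful budget at laboratory sizes.

Branches of $\lceil\log^3n\rceil$ particles already force $\Omega(n^2\log\log n/f)$ copies. We prove no new lower bound for a fixed particle cap, for the paired-magic orbit of [1], or for joint measurements of several copies.

## V. Discussion

The lower bound of [1] uses Fisher information on the Gaussian orbit of the vacuum, and so counts parameters. Our targets lie near a singular point of the family, where many branch weights vanish. The directions that leave this point are tensors of high order, and a small error in each orbital destroys their overlap. This is why the logarithm survives as $f\to0$.

Three questions remain: how few references restore (1), whether collective measurements can replace them, and what rate a polynomial-time learner can reach without them.

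## Appendix A. Random Slater determinants

*Conventions.* In Appendices A–C, $n$ is large and $C$ denotes absolute constants. Put
$$Q=10^8,\quad q=2\cdot10^5,\quad s=n^{1/(4Q)},\quad m=s^{80},\quad \eta=s^3/\sqrt n,$$
$$d=n-Lk\ge3n/4,\qquad D=\tbinom dk,\qquad H=nk\log k.$$
The letter $K$ denotes a power of $k$ with an absolute exponent, which may change between lines. Finitely many exponents occur. We choose $\kappa$ so that each such power is at most $s^{1/100}$.

Let $G,G'$ be independent $d\times k$ standard complex Gaussian matrices, and put $\widetilde G=(G+G')/\sqrt2$. Write $\wedge G$ for the wedge product of the columns of $G$.

For a polynomial $P$ in the real coordinates of $G$, let $P_\ell$ be its Hermite component of degree $\ell$. Derivatives are taken in unit-variance coordinates. We use the standard facts [10]
$$\|P_\ell\|_2^2\le\mathbb E\|\nabla^\ell P\|_F^2,\qquad \mathbb E[P_\ell(\widetilde G)\mid G]=2^{-\ell/2}P_\ell(G),\qquad \|P_\ell\|_p\le p^{\ell/2}\|P_\ell\|_2\quad(p\ge2).$$
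We also use the Carbery–Wright inequality [11]: a nonzero real Gaussian polynomial $P$ of degree at most $\ell$ satisfies $\mathbb P\{|P|\le\theta\|P\|_2\}\le C\ell\theta^{1/\ell}$.

**Lemma A.1 (Moments and overlaps).**

*(a) If $X$ is a linear functional of the wedge product of $j\le k$ columns of $G$, then $\mathbb E|X|^{2p}\le(k+1)^{p(p-1)/2}(\mathbb E|X|^2)^p$ for all integers $p\ge1$.*

*(b) For $S=\wedge G/\|\wedge G\|$ and a fixed $\varphi$ with $\|\varphi\|\le1$, we have $\mathbb P\{|\langle\varphi|S\rangle|\ge1/n\}\le e^{-H/4}$.*

*Proof.* We use the coherent-state argument of [12]. The $p$th tensor powers of decomposable $j$-vectors lie in one irreducible $U(d)$-module. By Schur's lemma their second-moment operator is a multiple of its projector. Among unit functionals, the $2p$th moment is therefore largest for a decomposable one. There $X$ is a $j\times j$ Gaussian determinant, and the moment is $\prod_{l\le j}l(l+1)\cdots(l+p-1)$. The second moment is $j!$ for every unit functional. The ratio is $\prod_{i<p}\binom{j+i}i$, which gives (a).

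The variable $\|\wedge G\|^2$ is independent of $S$. It is a product of independent Gamma variables of shapes $d-k+1,\dots,d$. Dividing by its $p$th moment gives
$$\mathbb E|\langle\varphi|S\rangle|^{2p}\le\prod_{l=1}^k\prod_{i=0}^{d-k-1}\frac{l+i}{l+i+p}\le(n/p)^{k(d-k)}.$$
For $p=\lceil n\sqrt k\rceil$, Markov's inequality bounds the probability in (b) by $n^{2p}k^{-nk/3}\le e^{-H/4}$. ∎

**Lemma A.2 (Decay of Hermite components).** *Let nonzero vectors $\phi_y$ satisfy $\sum_y|\phi_y\rangle\langle\phi_y|=I$ on $\Lambda^k\mathbb C^d$. Put*
$$\mu_y=\|\phi_y\|^2/D,\qquad \widehat S=\wedge G/\sqrt{k!D},\qquad \zeta_y=\langle\phi_y|\widehat S\rangle/\sqrt{\mu_y}.$$
*Let $P=\sum_y\mu_y\xi_y\zeta_y^i\bar\zeta_y^j$ with fixed coefficients $\xi_y$ and $1\le\nu=i+j\le2Q$. Then for $\ell\ge1$,*
$$\|P_\ell\|_2\le K^\ell\,n^{-\lceil\ell/\nu\rceil/2}\,\|\xi\|_{L^2(\mu)}.$$

*Proof.* *Two derivative bounds.* Let $r\le k$ and view $\nabla^r\widehat S$ as a linear map from $r$-tensors to $\Lambda^k\mathbb C^d$. It has one block for each ordered list $I$ of $r$ distinct columns. That block antisymmetrizes, with norm $\sqrt{r!}$, and then wedges with the remaining columns $G_{I^c}$. Hence
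$$\|\nabla^r\widehat S\|_{\rm op}^2\le\frac{r!}{k!D}\sum_I\|\wedge G_{I^c}\|^2.$$
The Gamma moments show that $\|\nabla^r\widehat S\|_{\rm op}$ has $L^4$ norm at most $2(2k^2/n)^{r/2}$.

Next, $\zeta_y$ has unit norm and pure Hermite degree $k$, so $\mathbb E\|\nabla^r\zeta_y\|_F^2\le k^r$. Lemma A.1(a) applies to each entry of this tensor. By Minkowski's inequality, $\|\nabla^r\zeta_y\|_F$ has $L^{4\nu}$ norm at most $Kk^{r/2}$.

*Leibniz expansion.* The tensor $\nabla^\ell P$ is a sum of $\nu^\ell$ terms. Up to conjugation and a permutation of slots, each is $\sum_y\mu_y\xi_y\nabla^r\zeta_y\otimes T_y$. Here $r\ge\lceil\ell/\nu\rceil$ is the largest derivative order, and $T_y$ is the product of the other factors. Since the $\phi_y$ resolve the identity, the term has Frobenius norm at most
$$\|\nabla^r\widehat S\|_{\rm op}\Big(\sum_y\mu_y|\xi_y|^2\|T_y\|_F^2\Big)^{1/2}.$$
By Hölder and Minkowski, the second factor has $L^4$ norm at most $Kk^{\ell/2}\|\xi\|_{L^2(\mu)}$. Multiply the two $L^4$ bounds and sum the terms. ∎

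**Lemma A.3 (Deviations survive noise).** *For each polynomial $P$ there is a set $\mathcal B_P$ of Gaussian measure at most $2\deg(P)e^{-3s}$ such that $\mathbb P\{\widetilde G\in\mathcal B_P\mid G\}<1/2$ implies*
$$|P(G)-\mathbb EP|\le\sum_{\ell\ge1}(C\ell\sqrt s)^\ell\|P_\ell\|_2.$$

*Proof.* Treat real and imaginary parts separately. Let $\mathcal B_P$ be the set where some $|P_\ell|$, $\ell\ge1$, exceeds $t_\ell=e(3s)^{\ell/2}\|P_\ell\|_2$. Markov's inequality with $p=3s$ bounds its measure.

Given $G$, the quantity $P_\ell(\widetilde G)$ is a polynomial of degree at most $\ell$ in $G'$. Under the hypothesis its modulus is at most $t_\ell$ with probability above $1/2$. By Carbery–Wright its $L^2$ norm is at most $(C\ell)^\ell t_\ell$. This also bounds the modulus of its mean $2^{-\ell/2}P_\ell(G)$. ∎

## Appendix B. One measurement

### B.1. Visibility and tests

Fix a measurement with rank-one effects $|\phi_y\rangle\langle\phi_y|$. Let $\mathcal V_0$ be the one-particle space orthogonal to $F_0$ and to all orbitals of $S_1,\dots,S_L$. Let $\mathcal V_b$ be the span of $\mathcal V_0$ and the orbitals of $S_b$. It has dimension $d$ and is determined by the other branches. Given those branches, we realize $S_b$ as $\wedge G/\|\wedge G\|$ with $G$ Gaussian in $\mathcal V_b$.

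Let $\Pi_b$ project onto $\Lambda^k\mathcal V_b$. Define the following functions of the outcome $y$:
$$a_b=\langle\phi_y|S_b\rangle,\qquad A=\langle\phi_y|\Psi\rangle/\epsilon,\qquad A_b=A-a_b,$$
$$u_b=\|\Pi_b\phi_y\|^2/D,\qquad u=\|\Pi_0\phi_y\|^2/D,$$
$$z_b=a_b/\sqrt{u_b},\qquad Z_b=A_b/\sqrt{u_b},\qquad Z=A/\sqrt u.$$
Each $u_b$ is a probability law, $u\le u_b$, and $|a_b|^2\le Du_b$. Write $E_b$ and $\|\cdot\|_b$ for the mean and $L^2$ norm under $u_b$. With $0/0=0$, the *visibility* of branch $b$ is
$$v_b=\sum_y\frac{|a_b|^4}{|A_b|^2+|a_b|^2}\le1.$$

For $r\ge1$ define the smooth functions
$$\psi_r(z)=\frac{\log(1+|z|^2/r^2)}{\bar z},\qquad h_r(z)=\partial_z\psi_r(z)=\frac1{r^2+|z|^2}.$$

A *weight* is specified by a set $J$ of light branches and an exponent $\sigma$. We allow $\sigma=-1$ with $|J|\le k^2$, or $\sigma=q$ with $|J|=1$. For $b\notin J$ put
$$w^{(b)}=\prod_{c\in J}\big(1+\min\{|a_c|^2/u_b,\,2m\}\big)^\sigma.$$
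Let $\mathcal H_b$ consist of all products of such a weight with one of
$$1,\qquad \psi_r(Z_b),\qquad \partial_{\bar z}\psi_r(Z_b),\qquad \frac{a_c}{\sqrt{u_b}}\mathbf 1\{|a_c|^2\le2mu_b\},$$
where $r\in\{1,\dots,n\}$ and $c\ne b$. There are at most $n^{k^2+3}$ of these functions, each bounded by $n^{1/10}$. They are determined by the measurement and the branches other than $b$.

Branch $b$ *passes* if, for all $\xi\in\mathcal H_b$ and all weights $w=w^{(b)}$,
$$|E_b[\xi\bar z_b]|+|E_b[\xi\bar z_b^2]|\le n^{-10},\tag{T1}$$
$$E_b[w|z_b|^2]\ge E_bw-\eta\|w\|_b,\qquad E_b[w|z_b|^4]\le2kE_bw+\eta\|w\|_b,\tag{T2}$$
$$E_b|z_b|^{2Q}\le s,\qquad E_b(1-u/u_b)^Q\le(s^2/n)^Q.\tag{T3}$$

Call $G$ *round* if $\|G^\dagger G/d-I\|_F\le k^2/\sqrt n$. The mean square of this norm is $k^2/d$, so roundness fails with probability at most $2/k^2$.

**Lemma B.1 (A failed test has a noisy witness).** *The measurement and the branches other than $b$ determine a set $\mathcal B$ of Gaussian measure at most $e^{-s}$ with the following property. If $G$ is round and $b$ fails, then $\mathbb P\{\widetilde G\in\mathcal B\mid G\}\ge1/2$.*

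*Proof.* Apply Lemma A.2 to the nonzero vectors $\Pi_b\phi_y$. Then $\zeta_y=\varrho z_b(y)$, where $\varrho^2=\det(G^\dagger G)/(k!D)$. For round $G$ we have $\varrho^2=1+O(k^3/\sqrt n)$.

Replacing $z_b$ by $\zeta$ turns every tested average except the last into a polynomial. For the last, let $\Gamma_y$ be the one-particle density matrix of the normalized vector $\Pi_b\phi_y$, of trace $k$, and use $P_*=E_b(\operatorname{Tr}G^\dagger\Gamma_yG)^Q$. Let $\mathcal B$ be the union of the sets $\mathcal B_P$ over all these polynomials. Its measure is at most $e^{-s}$, since $k^2\log n=o(s)$.

Suppose that $G$ is round and $\mathbb P\{\widetilde G\in\mathcal B\mid G\}<1/2$. We show that $b$ passes.

*Moments.* All degrees are at most $2Qk$. By Lemmas A.2 and A.3, degree $\ell$ contributes at most
$$(K\sqrt s)^\ell n^{-\lceil\ell/\nu\rceil/2}\|\xi\|_b$$
to $|P(G)-\mathbb EP|$. The polynomials in (T1) have pure Hermite degree $\nu k$ with $\nu\le2$. Their modulus is thus at most $(Ks/\sqrt n)^k\|\xi\|_b$, which gives (T1).

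In general $s^{\nu/2}\le n^{1/4}$, so the contributions sum to at most $Ks^{\nu/2}n^{-1/2}\|\xi\|_b$. Lemma A.1 gives $\mathbb E|\zeta_y|^2=1$, $\mathbb E|\zeta_y|^4\le k+1$ and $\mathbb E|\zeta_y|^{2Q}\le K$. This proves (T2) and the first part of (T3).

*The last test.* On $\Lambda^k\mathcal V_b$, the projector $\Pi_b-\Pi_0$ is bounded by the number of particles in the column span of $G$. The projector onto that span is at most $2GG^\dagger/d$. Hence $1-u/u_b\le(2/d)\operatorname{Tr}G^\dagger\Gamma_yG$. The polynomial $P_*$ has degree $2Q$ and $L^2$ norm at most $K$. Lemma A.3 gives $P_*(G)\le Ks^Q$, which completes (T3). ∎

### B.2. Passing branches cover one another

**Lemma B.2 (Total visibility).** *If every branch in a set $F$ passes and $|F|\ge L/2$, then $\sum_{b\in F}v_b\le s^{1/4}$.*

The statement is deterministic and assumes nothing about branches outside $F$. The proof adapts the leave-one-out identity of Stein's method [13], with the outcome $y$ as the random variable.

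*Proof.* *Regular outcomes.* Let $\mathcal Y$ consist of the outcomes with $u>0$ at which every $c\in F$ satisfies
$$|z_c|^2\le m,\qquad u\ge(1-m/n)u_c.$$
By (T3), the conditions for one $c$ fail on $u_c$-mass at most $2n^{-19.5}$. Where the conditions for $b$ hold, $u_b\le2u\le2u_c$. So the complement of $\mathcal Y$ has $u_b$-mass at most $n^{-18}$ for each $b\in F$. By Cauchy–Schwarz and (T3), the sums in (T1) remain $O(n^{-8})$ when restricted to $\mathcal Y$. Likewise, outcomes outside $\mathcal Y$ contribute at most $n^{-8}$ to $v_b$.

Write $\langle X\rangle=\sum_{y\in\mathcal Y}uX$ and $h_r=h_r(Z)$. On $\mathcal Y$ put $x_c=|a_c|^2/u$ and $w=\prod_{c\in J}(1+x_c)^\sigma$, for weights with $J\subseteq F$. Then
$$|z_c|^2\le x_c\le2|z_c|^2,\qquad w^{(b)}=w\,(1+O(m^2/n)),\qquad w\le n^{1/20}.$$
With all sums over $F$, define
$$V=\sum_b|z_b|^2,\qquad W=\sum_b|z_b|^2(1+|z_b|^2)^2,\qquad \Sigma=\sqrt L+\Big|\sum_bz_b\Big|.$$

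*Size of the sum.* We claim that
$$\langle\Sigma^2\rangle\le CL,\qquad \langle w\Sigma^2\rangle\le m^4L\langle w\rangle+n^{-5}.\tag{B1}$$
The sum $\sum_Fz_b$ differs from $\sum_{F\setminus J}a_b/\sqrt u$ by at most $\sqrt L$. For $w=1$, the orthonormality of the $S_b$ gives the first bound.

For the second, expand $\sum_{b,c\in F\setminus J}\sum_{\mathcal Y}w\bar a_ba_c$. The diagonal is at most $2mL\langle w\rangle$. In an off-diagonal term, replacing $w$ by $w^{(b)}$ costs $O(m^3/n)\langle w\rangle$, and what remains is $O(n^{-8})$ by (T1). Summing proves (B1).

*Integration by parts.* Direct differentiation gives, at any $z\in\mathbb C$,
$$|\nabla^2\psi_r|+|\nabla h_r|\le Ch_r(z)/r,\qquad |\psi_r|+|z||\nabla\psi_r|\le C\sqrt{h_r(z)}\log(2+|z|).$$
The last expression is at most $C(\sqrt{h_r(z)}\log n+n^{-10})$. Also $h_r(z+z')\le2(1+|z'|^2)h_r(z)$.

Since $Z_b+z_b=\sqrt{u/u_b}\,Z$, Taylor's formula on $\mathcal Y$ gives
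$$\bar z_b\psi_r(Z_b+z_b)=\bar z_b\psi_r(Z_b)+\bar z_b^2\,\partial_{\bar z}\psi_r(Z_b)+|z_b|^2h_r(Z_b+z_b)+O\Big(\tfrac1r|z_b|^2(1+|z_b|^2)^2h_r(Z)\Big).$$
Multiply by $u_bw^{(b)}$ and sum over $y\in\mathcal Y$ and $b\in F\setminus J$. The first two terms on the right total $O(n^{-7})$ by (T1). In the third, $h_r(Z_b+z_b)\ge h_r(Z)$.

On the left, replace $u_bw^{(b)}\psi_r(Z_b+z_b)$ by $uw\psi_r(Z)$. Summed over $b$, this costs at most $Cm^{5/2}\langle w(\sqrt{h_r}\log n+n^{-10})\rangle$. The omitted branches in $J$ add at most $k^2m$ to $V$ and to $|\sum z_b|$. Both $m^{5/2}$ and $k^2m$ are below $\sqrt L\le\Sigma$, and $h_r\le\sqrt{h_r}$. Thus, for integers $1\le r\le n$,
$$\langle wVh_r\rangle\le C\log n\,\langle w\Sigma\sqrt{h_r}\rangle+\frac Cr\langle wWh_r\rangle+n^{-5}.\tag{B2}$$

At $r=\lceil m^3\rceil$, the bound $W\le(1+m)^2V$ lets us absorb the second term on the right. Using $h_r\le h_1\le r^2h_r$, we obtain
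$$\langle wVh_1\rangle\le m^7\langle w\Sigma\sqrt{h_1}\rangle+n^{-4}.\tag{B3}$$
The factor $m^7$ is too large for our purpose. We use (B3) to control two kinds of exceptional outcomes, and then return to (B2) with a much smaller $r$.

*Outcomes where most amplitudes are small.* Let $\mathcal N=\{y\in\mathcal Y:V<L/k^2\}$. Let $w_J$ be the weight with exponent $-1$, and put $\theta=1/(4k)$. We have
$$(1+x_b)^{-1}\le1-\theta|z_b|^2+\theta^2|z_b|^4,$$
and the right side is positive at every outcome. For $b\in F\setminus J$ put $\omega=E_bw_J^{(b)}$. By (T2), the $E_b$-mean of $w_J^{(b)}$ times the right side is at most
$$(1-\theta/2)\omega+2\theta\eta\sqrt\omega\le(1-\theta/4)\omega+4\theta\eta^2.$$
Also $\omega\le(1+O(m^2/n))\langle w_J\rangle+n^{-18}$. Hence
$$\langle w_{J\cup\{b\}}\rangle\le(1-\theta/5)\langle w_J\rangle+5\theta\eta^2.$$
For $|J|=k^2$ this gives $\langle w_J\rangle\le e^{-k/20}+25\eta^2\le m/n$.

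By (B1) and Cauchy–Schwarz, $\langle w_J\Sigma\rangle\le m^3/\sqrt n$. By (B3), $\langle w_JWh_1\rangle\le Cm^{12}/\sqrt n$. Jensen's inequality shows that the average of $w_J$ over all $J\subseteq F$ of size $k^2$ is at least $\exp(-4k^2V/L)$. On $\mathcal N$ this is at least $e^{-4}$. Therefore
$$\langle\mathbf 1_{\mathcal N}\Sigma\rangle+\langle\mathbf 1_{\mathcal N}Wh_1\rangle\le n^{-0.4}.\tag{B4}$$

*Outcomes where some amplitudes are large.* Write $\langle\cdot\rangle'$ for the sum restricted to $\mathcal Y\setminus\mathcal N$. Take $w=(1+x_c)^q$ with $c\in F$, so that $\langle w\rangle\le m$ by (T3). Put $X=L\langle wh_1\rangle'$. Equations (B1), (B3) and (B4) give
$$X/k^2\le m^7\sqrt{2m^5X}+m^7n^{1/20-0.4}+n^{-4},$$
and so $X\le m^{21}$.

Now put $X_r=L\langle h_r\rangle'$ and $\Lambda=s^{1/30}\ge m^{63/q}$. Since $W\le\sum_c(1+x_c)^3$ and $h_r\le h_1$, Hölder's inequality gives
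$$\langle Wh_r\rangle'\le X_r^{1-3/q}m^{63/q}\le\Lambda(1+X_r).\tag{B5}$$

*The small scale.* Use (B2) with $w=1$ and $r=\lceil k^3\Lambda\rceil$. By (B1), (B4) and (B5),
$$X_r/k^2\le C\log n\,(1+\sqrt{X_r})+C(1+X_r)/k^3.$$
Since $k\ge\log^3n$, this gives $X_r\le k^5$. Thus $\langle Wh_r\rangle\le Ck^5\Lambda$.

Finally, on $\mathcal Y$,
$$\frac{|a_b|^4}{|A_b|^2+|a_b|^2}\le u_b|z_b|^2\,\frac{r^2+|z_b|^2}{r^2+|Z_b|^2+|z_b|^2}\le Cr^2u\,|z_b|^2(1+|z_b|^2)h_r.$$
Hence $\sum_Fv_b\le Cr^2\langle Wh_r\rangle+n^{-7}\le Ck^{11}s^{1/10}\le s^{1/4}$. ∎

## Appendix C. Adaptive measurements

The input (2) is known, so measurements on it can be simulated by private randomness. Fix all private randomness and refine each measurement to rank one. Let $c_0$ be a small absolute constant, and let $N$ be the largest multiple of $n$ with
$$N\epsilon^2\le c_0H.$$
Then $N\ge(c_0/20)\,n^2\log k/f$. We may assume that the learner measures exactly $N$ target copies.

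Write $Y^t$ for the first $t$ outcomes and $v_{b,t}$ for the visibility at step $t$. Divide the steps into $n$ equal batches and put $\beta=\sqrt s/L$. Let $\tau_b$ be the first batch endpoint $t$ with $\sum_{t'\le t}v_{b,t'}>\beta N$, or $N$ if there is none. The event $\{\tau_b\ge t\}$ is determined by the target and $Y^{t-1}$. Since $v_{b,t}\le1$,
$$\sum_{t\le\tau_b}v_{b,t}\le\beta N+N/n\le2\beta N.\tag{C1}$$

In the next two lemmas we fix $b$ and condition on all other branches. At each step the outcome law is $p=\epsilon^2|A_b+a_b|^2$. We compare it with
$$\pi=\epsilon^2(|A_b|^2+u_b/n^2),\qquad \hat\pi=\pi/|\pi|,$$
where $|\pi|$ is the total mass. Given the earlier outcomes, $\pi$ does not depend on $G$. The ratio $p/\pi$ is at most $2+2n^2D\le e^{k^2}$. Put $\Phi(x)=x\log x-x+1$.

**Lemma C.1 (A covered branch cannot be located).** *Let $t\le N$, and let $\varphi$ be a unit vector determined by $Y^t$ and $\widetilde G$. Then*
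$$\mathbb P\{\tau_b\ge t,\ |\langle\varphi|S_b\rangle|\ge1/n\}\le n^{-2}.$$

*Proof.* *One step.* Put $\Delta=\sum_y\pi\,\Phi(p/\pi)$. Where $p\le4\pi$, the summand is at most
$$C(\sqrt p-\sqrt\pi)^2\le C\epsilon^2(|a_b|^2+u_b).$$
Where $p>4\pi$, we have $|a_b|>|A_b|$, so the summand is at most
$$k^2p\le8k^2\epsilon^2\frac{|a_b|^4}{|A_b|^2+|a_b|^2}.$$
Thus $\Delta\le C\epsilon^2(1+k^2v_b)$.

Let $\alpha=k^{-2}$. Comparing second derivatives gives $x^{1+\alpha}\le1+(1+\alpha)(x-1)+2e\alpha\Phi(x)$ on $[0,e^{k^2}]$. Therefore
$$\sum_yp\,(p/\hat\pi)^\alpha\le|\pi|^\alpha\big(1+\alpha(1-|\pi|)+2e\alpha\Delta\big)\le e^{2e\alpha\Delta}.$$

*The transcript.* Let $\mathcal L_t=\sum_{t'\le t}\log(p_{t'}/\hat\pi_{t'})(y_{t'})$. Given the target, $\exp(\alpha\mathcal L_t-2e\alpha\sum_{t'\le t}\Delta_{t'})$ is a supermartingale. On $\{\tau_b\ge t\}$, equation (C1) gives $2e\sum_{t'\le t}\Delta_{t'}\le Cc_0H$. We fix $c_0$ so that this is at most $H/20$. Then
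$$\mathbb P\{\tau_b\ge t,\ \mathcal L_t>H/10\}\le e^{-\alpha H/20}.$$

*Change of measure.* On $\{\mathcal L_t\le H/10\}$, we may draw the outcomes from $\hat\pi$ at the cost of a factor $e^{H/10}$. They are then independent of $(G,\widetilde G)$.

The density of $(G,\widetilde G)$ with respect to the product of its marginals has second moment $2$ per real coordinate, hence $2^{2dk}$ in total. By Cauchy–Schwarz and Lemma A.1(b), the overlap event now has probability at most $2^{dk}e^{-H/8}$. The total is at most $e^{-\alpha H/20}+2^{nk}e^{-H/40}\le n^{-2}$. ∎

**Lemma C.2 (Information about the noisy branch).** *The mutual information satisfies $I(\widetilde G;\tau_b,Y^{\tau_b})\le s^{2/3}$.*

*Proof.* At step $t$, reveal first whether $\tau_b\ge t$ and then, if so, the outcome. The indicators together carry at most $\log n$ nats, since $\tau_b$ takes at most $n$ values. Let $\mathbb E_t$ denote expectation given $\widetilde G$, $Y^{t-1}$ and the event $\tau_b\ge t$. The chain rule gives
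$$I\le\log n+\sum_t\mathbb E\big[\mathbf 1\{\tau_b\ge t\}\,D_{\rm KL}(\mathbb E_tp\,\|\,\hat\pi)\big].$$
Since $\log|\pi|\le|\pi|-1$, the divergence is at most
$$\sum_y\pi\,\Phi(\mathbb E_tp/\pi)\le Ck^2\sum_y\big(\sqrt{\mathbb E_tp}-\sqrt\pi\big)^2.$$

Put $\mathsf a=\mathbb E_ta_b$ and $\mathsf v=\mathbb E_t|a_b|^2$. Then $\mathbb E_tp=\epsilon^2(|A_b+\mathsf a|^2+\mathsf v-|\mathsf a|^2)$, and so
$$\frac{|\sqrt{\mathbb E_tp}-\sqrt\pi|}{\epsilon}\le|\mathsf a|+\frac{\mathsf v}{\sqrt{|A_b|^2+\mathsf v}}+\frac{\sqrt{u_b}}n.$$
The function $\mathsf v\mapsto\mathsf v^2/(|A_b|^2+\mathsf v)$ is convex, and $\sum_y|\mathsf a|^2=\|\mathbb E_tS_b\|^2$. The divergence is therefore at most
$$Ck^2\epsilon^2\big(\|\mathbb E_tS_b\|^2+\mathbb E_tv_{b,t}+n^{-2}\big).$$

Apply Lemma C.1 with $\varphi$ the direction of $\mathbb E_tS_b$. It gives
$$\mathbb E\big[\mathbf 1\{\tau_b\ge t\}\,\|\mathbb E_tS_b\|\big]=\mathbb E\big[\mathbf 1\{\tau_b\ge t\}\,\langle\varphi|S_b\rangle\big]\le2/n.$$
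With (C1), we obtain $I\le\log n+Ck^2H(1/n+\beta)\le K\sqrt s\le s^{2/3}$. ∎

*Proof of Theorem 1.* *Few branches fail often.* Call $b$ *bad* if it fails the tests at more than $N/n^3$ of the steps $t\le\tau_b$. Condition on the other branches and let $\mathcal B_t$ be the set of Lemma B.1 at step $t$. It is determined by $Y^{t-1}$. Let $\mathcal E$ be the event that $\widetilde G\in\mathcal B_t$ for more than $N/(4n^3)$ steps $t\le\tau_b$.

If $\widetilde G$ were independent of $(\tau_b,Y^{\tau_b})$, then $\mathcal E$ would have probability at most $4n^3e^{-s}$. Data processing and Lemma C.2 give
$$\mathbb P(\mathcal E)\le\frac{s^{2/3}+\log2}{s-\log(4n^3)}=o(1).$$

The noise $G'$ is independent of $G$ and the transcript. Suppose that $G$ is round and $b$ is bad. Averaged over $G'$, at least half of the failed steps have $\widetilde G\in\mathcal B_t$. So more than a quarter of them do with probability at least $1/3$. Hence
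$$\mathbb P\{b\text{ is bad}\}\le3\,\mathbb P(\mathcal E)+2/k^2=o(1).$$
By Markov's inequality, at most $L/16$ branches are bad with probability $1-o(1)$. Work on this event.

*Few branches stop.* Suppose that more than $L/8$ branches are not bad and have $\tau_b<N$. Let $t_*$ be the first batch endpoint by which more than $L/8$ of them have stopped. For $t\le t_*$, the set $F_t$ of branches that are not bad and have $\tau_b\ge t$ contains at least $13L/16$ elements.

At all but $LN/n^3$ of these steps, every member of $F_t$ passes. Lemma B.2 then gives
$$\frac1N\sum_{t\le t_*}\sum_{b\in F_t}v_{b,t}\le s^{1/4}+L^2/n^3.$$
The stopped branches alone contribute more than $(L/8)\beta=\sqrt s/8$, a contradiction. Thus at most $3L/16$ branches have $\tau_b<N$.

*An accurate report locates many branches.* Let $\chi$ be a top eigenvector of $\hat\rho$. The other eigenvalues are at most $1/2$, and $\langle\Psi|\hat\rho|\Psi\rangle\le\max\{|\langle\chi|\Psi\rangle|^2,1/2\}$. Success therefore implies $|\langle\chi|\Psi\rangle|^2\ge1-f$.

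Let $\varphi$ be a unit vector orthogonal to $|F_0\rangle$ such that $\chi$ lies in the span of the two. By Cauchy–Schwarz,
$$|\langle\chi|\Psi\rangle|^2\le1-2f+\epsilon^2\Big|\sum_b\langle\varphi|S_b\rangle\Big|^2.$$
On success, the sum has modulus at least $\sqrt{L/2}$. If exactly $j$ overlaps have modulus at least $1/n$, Bessel's inequality bounds it by $\sqrt j+1$. Hence $j\ge L/3$.

At least $L/3-3L/16>L/8$ of these branches have $\tau_b=N$. By Lemma C.1 and Markov's inequality, this has probability at most $8/n^2$. The success probability is $o(1)$. ∎

## Appendix D. The matching upper bound

Measure every target copy with a fixed weighted projective 4-design on the Fock space. A finite one exists by Carathéodory's theorem. For such a measurement, the $\ell_1$ distance between the outcome laws of two states is at least an absolute constant times their Hilbert–Schmidt distance [14].

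Let $d_{\rm H}=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance between outcome laws, and let $D_{\rm tr}$ be the trace distance. Since $d_{\rm H}$ dominates total variation, pure states satisfy
$$c_1D_{\rm tr}(\Psi,\Psi')\le d_{\rm H}(\Psi,\Psi')\le\min_\theta\|\Psi-e^{i\theta}\Psi'\|\le\sqrt2\,D_{\rm tr}(\Psi,\Psi'),\tag{D1}$$
with an absolute $c_1>0$.

**Lemma D.1 (Local packing).** *For every $\rho>0$, a $d_{\rm H}$-ball of radius $\rho$ centred in $\mathcal F_n$ contains at most $e^{\mathcal D}$ members of $\mathcal F_n$ that are $\rho/2$-separated, where $\mathcal D=Cn^2\log n$.*

*Proof.* We use Dudley's random separation argument [15]. Let $\Psi_0$ be the centre and $\Psi_1,\dots,\Psi_M$ the separated states. By (D1), we can choose phases so that $\|\Psi_i-\Psi_0\|\le C\rho$, while $\|\Psi_i-\Psi_j\|\ge\rho/2$.

The real vectors $(\Psi_i-\Psi_0,\rho)$ then have pairwise angles bounded below by a constant. A random hyperplane through the origin separates a given pair with constant probability. Some $T=O(n^2+\log M)$ hyperplanes therefore give all $M$ vectors distinct strict sign patterns.

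There are at most $(n^2+2)^n$ assignments of modes to blocks, branches and fixed occupations. Every $U_R$ is a product of $O(n^2)$ Majorana plane rotations in a fixed order, each linear in a sine and a cosine. For each assignment, the target vector with its phase is thus a polynomial of degree $\Delta=O(n^2)$ in $p=O(n^2)$ real variables.

Warren's theorem [16] states that $T\ge p$ real polynomials of degree at most $\Delta$ in $p$ variables have at most $(4e\Delta T/p)^p$ strict sign patterns. Hence
$$\log M\le Cn^2\log n+Cn^2\log(1+\log M),$$
which gives the claim. ∎

*Proof of Theorem 2.* *Sufficient runs.* We use the Le Cam–Birgé test [17]. For two laws at Hellinger distance $h$, there is a test on $N$ samples that errs with probability at most $e^{-Nh^2/8}$ whenever the true law is within $h/4$ of one of them.

Put $\rho=c_1\sqrt f/5$ and take a maximal $\rho$-separated subset of $\mathcal F_n$. Run the test on every pair at distance at least $4\rho$. Return a point that wins all its tests, or an arbitrary point if there is none.

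Let $\Psi_*$ be a net point within $\rho$ of the target. Iterating Lemma D.1 shows that at most $e^{(j+3)\mathcal D}$ net points lie within $2^{j+1}\rho$ of $\Psi_*$. So $\Psi_*$ loses some test with probability at most
$$\sum_{j\ge2}\exp\big((j+3)\mathcal D-N4^j\rho^2/8\big).$$
This is at most $\delta$ when $N\ge C(\mathcal D+\log(1/\delta))/f$. If $\Psi_*$ wins all its tests, the returned point is within $4\rho$ of it and within $5\rho$ of the target. By (D1) its infidelity is at most $f$.

*Necessary runs.* For large $n$, apply Theorem 1 with $k=\lfloor n^\kappa\rfloor$. Suppose that a learner's worst-case expected cost were below a quarter of the budget in that theorem. Stopped at the budget, it would still succeed with probability at least $1/4$, a contradiction. This gives $\Omega(n^2\log n/f)$.

For the confidence term we use the two-branch bound of [1, Section III.B]. For $f<1/2$, every learner with arbitrary adaptive single-state measurements, even with references, has worst-case expected cost at least
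$$\frac{\log(1/\delta)}{-\log(1-f)}-1.$$
For $f\le1/6$ and $\delta\le1/2$ this is at least $\log(1/\delta)/(2f)$. The same bound covers the dimension term for bounded $n$. The larger of the two lower bounds gives (3). ∎
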